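# Resonances without modes: how nearly critical random neuronal networks respond to oscillatory stimuli

Claude

*Autonomous unpublished manuscript*

## Abstract

A peak in the response of a circuit to periodic stimulation is commonly read as the signature of a dynamic mode. Bos, Schücker and Helias showed by example that this reading can fail. We prove that it fails systematically for single-neuron responses in large random networks near instability, and we derive the law that replaces it.

We consider linear rate networks of $N$ neurons of finitely many types with dense, independent connections. Dale's law, type-specific transfer functions and random delays are allowed. We assume that the synapses have finite moments, that the stability margin $\varepsilon$ of the random part of the connectivity satisfies $\sqrt{\log N/N}\ll\varepsilon\ll1$, that the critical frequency is nondegenerate, and that the population-averaged circuit has a bounded response near it.

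In a band of width of order $\sqrt\varepsilon$ near this frequency, the resting spectrum is asymptotically a single Lorentzian. The response of one neuron to stimulation of another instead converges locally to a universal Gaussian analytic function and has of order $\varepsilon^{-1/2}$ peaks. Their density is explicit and proportional to the resting spectrum. Locally, their positions are asymptotically independent between neurons and independent of all eigenvalues of the network.

## Author Summary

A common way to probe a neural circuit is to drive it rhythmically and look for frequencies at which it responds strongly. One then asks which part of the circuit produces each resonance. In linear models of large, randomly wired networks close to instability, we show that the resonances between two neurons cannot be predicted from the modes of the network. Each recorded neuron has its own set of peaks. The statistics of these peaks are nevertheless universal, and their spacing measures how close the network is to instability.

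## Introduction

Periodic optogenetic stimulation has been used to ask which neurons generate cortical rhythms [1], although different mechanisms can give similar responses [2]. Intrinsic oscillations can be related to the wiring through structural conditions [3] or through the eigenmodes of the effective connectivity [4]. Bos, Schücker and Helias [5] extended the eigenmode analysis to stimulated circuits. In circuits of two and eight populations, they found that interfering modes can produce a resonance that belongs to no single mode. For a single population, they found that normalizing by the resting spectrum removes the intrinsic resonance.

These examples leave open whether the mismatch between peaks and modes is exceptional or typical, and what the peaks measure when it occurs. One might expect the mismatch to vanish near instability, where modes are weakly damped. This regime has been proposed as an operating point of cortex [6], and single-neuron perturbations are experimentally feasible [7].

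For random networks, the stability boundary with several cell types [8] and the mean response power [9, 10] are known. For matrices with identically distributed entries, Gaussian analytic functions arise from the resolvent at a fixed distance from the spectrum [11, 12]. Near the spectral edge, there are bounds on the spectral radius for general variance profiles [13] and universality theorems for eigenvalues [14]. The distribution of a diagonal resolvent entry has been studied for complex Gaussian matrices [15]. To our knowledge, none of this work gives the law of a near-critical response curve or the number of its peaks.

We obtain both, for any finite number of cell types and for margins approaching the scale on which the outermost eigenvalues leave the bulk. The limiting process and its peak spacing are familiar from Schroeder's statistical room acoustics [16] and from Ericson fluctuations in nuclear scattering [17], where they are derived from the overlap of many modes with random amplitudes. Our contribution is to prove that this law follows from random connectivity, where the modes are strongly nonorthogonal and their amplitudes cannot be treated as independent.

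## Results

### Random networks with several cell types

The network has $n$ types with $N_a=f_aN$ neurons each, where the fractions $f_a>0$ are fixed. For neurons $i,j$ of types $a,b$, the effective connectivity is

$$
M_{ij}(\omega)=\frac{\bar M_{ab}(\omega)}{N_b}+\frac{g}{\sqrt N}\,x_{ij}(\omega). \tag{1}
$$

The $n\times n$ matrix $\bar M$ is a population model of the kind studied in [5]. The random functions $x_{ij}$ describe the deviations of individual connections from it.

Let $P=(I-M)^{-1}$. Each neuron of type $b$ receives independent white noise of fixed strength $D_b>0$, and $[k]$ denotes the type of neuron $k$. A rate-modulating stimulus of unit power is applied to neuron $j$. The resting spectrum, excess spectrum and power ratio of neuron $i$ are

$$
C_i=\sum_kD_{[k]}|P_{ik}|^2,\qquad \delta C_i=|P_{ij}|^2,\qquad \rho_i=1+\delta C_i/C_i .
$$

We make four assumptions.

**(A1) Synapses.** The $x_{ij}$ are independent and centered. Their laws depend only on the two types, and not on $N$. They extend analytically to a fixed complex disc $\mathcal D$ centered at a frequency $\omega_c\ge0$, and $\sup_{\mathcal D}|x_{ij}|$ has finite moments of all orders.

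Define the $n\times n$ matrices

$$
S_{ab}(\omega,\omega')=f_b\,\mathbb E\big[x_{ij}(\omega)\overline{x_{ij}(\omega')}\big],\qquad
\tilde S_{ab}(\omega,\omega')=f_b\,\mathbb E\big[x_{ij}(\omega)x_{ij}(\omega')\big].
$$

**(A2) Critical frequency.** Some power of $S(\omega_c,\omega_c)$ has only positive entries, and its Perron eigenvalue is normalized to one. Let $\lambda(\omega,\omega')$ be the continuation of this eigenvalue. For real $\omega$,

$$
\lambda(\omega,\omega)=1-\alpha(\omega-\omega_c)^2+O(|\omega-\omega_c|^3),\qquad\alpha>0 .
$$

The mean group delay $\tau=\mathrm i\,\partial_\omega\lambda(\omega_c,\omega_c)$, with the derivative taken in the first argument, is then real. We assume $\tau>0$. Finally, one of the following holds:

- $\omega_c=0$ and the synaptic kernels are real, that is, $x_{ij}(-\bar\omega)=\overline{x_{ij}(\omega)}$;
- $\omega_c>0$ and $I-\tilde S(\omega_c,\omega_c)$ is invertible.

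**(A3) Population model.** The matrix $\bar M$ is analytic on $\mathcal D$. It may depend on $N$ and grow with it, but $(I-\bar M)^{-1}$ is bounded on $\mathcal D$ uniformly in $N$.

**(A4) Margin.** We have $g^2=1-\varepsilon$, where $\varepsilon\to0$ and $N\varepsilon^2/\log N\to\infty$.

The form (1) includes $M_{ij}=gN^{-1/2}H_a(\omega)\chi_{ij}J_{ij}e^{-\mathrm i\omega d_{ij}}$, with transfer functions $H_a$, Bernoulli connections $\chi_{ij}$, bounded weights $J_{ij}$ obeying Dale's law, and bounded random delays $d_{ij}$. In that case $\bar M=g\sqrt N\,\bar M_0$, and (A3) holds on a small disc for large $N$ whenever $\bar M_0(\omega_c)$ is invertible.

Let $r,\ell$ be the positive right and left Perron vectors of $S(\omega_c,\omega_c)$, with $\ell\cdot r=1$. Put

$$
\gamma_{ab}=r_a\ell_b/f_b,\qquad \Delta(\omega)=1-g^2\lambda(\omega,\omega).
$$

We study the band $B_N=\omega_c+\sqrt\varepsilon\,J$. Here $J$ is any fixed compact interval, contained in $(0,\infty)$ if $\omega_c=0$. On this band, $\Delta(\omega)\sim\varepsilon+\alpha(\omega-\omega_c)^2$.

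### The response of a single neuron

Let $\Xi$ be the centered complex Gaussian analytic function on $\operatorname{Im}s<1/2$ with

$$
\mathbb E\,\Xi(s)\overline{\Xi(s')}=\frac1{1+\mathrm i(s-\bar s')},\qquad \mathbb E\,\Xi(s)\Xi(s')=0 .
$$

For distinct neurons $i,j$ of fixed types $a,b$, and a deterministic center $\omega_N\in B_N$, define the rescaled response

$$
F_i(s)=\sqrt{\frac{N\Delta(\omega_N)}{\gamma_{ab}}}\;P_{ij}\Big(\omega_N+\frac{s\,\Delta(\omega_N)}{\tau}\Big). \tag{2}
$$

Fix a finite set of reference neurons that contains $j$ but not $i$. We call a function of the network *blind to $i$* if it is unchanged by every type-preserving relabeling that fixes the reference neurons. The collection of all eigenvalue trajectories of $M(\omega)$ is blind to $i$. So are all population-averaged spectra and the responses of the reference neurons.

**Theorem 1.** *Assume (A1)–(A4) and let $N\to\infty$.*

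*(a) The function $F_i$ converges in law to $\Xi$, uniformly on compact subsets of $|\operatorname{Im}s|<1/3$. For finitely many recorded neurons, and finitely many centers with mutual distances $\gg\varepsilon$, the joint limit consists of independent copies of $\Xi$.*

*(b) The functions $F_i$ at these centers are asymptotically independent of everything blind to $i$. That is, $\operatorname{Cov}(1_{G_N},\psi)\to0$ for all blind events $G_N$ and every bounded continuous function $\psi$ of these responses.*

*(c) In probability, $\Delta(\omega_N)C_i(\omega_N)\to r_a\,\ell\cdot D$. Consequently, in the coordinate $s$ of (2) and in finite-dimensional distributions,*

$$
N(\rho_i-1)\longrightarrow\frac{\ell_b}{f_b\,\ell\cdot D}\,|\Xi(s)|^2 . \tag{3}
$$

*(d) With probability tending to one, for all types $a,b$ and uniformly on $B_N$,*

$$
\frac1{N_a}\sum_{i\in a}\sum_{k\in b}P_{ik}=\big[(I-\bar M)^{-1}\big]_{ab}+O(N^{-1/5}).
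$$

The population model thus remains correct for population responses, while single-neuron responses fluctuate on the frequency scale $\varepsilon/\tau$.

### The number and location of the peaks

Let $\mathcal N_i(A)$ be the number of local maxima of $\delta C_i$ in a set $A$ of frequencies. With independent standard real Gaussians $g_0,g_1,g_2$, put

$$
\kappa=\tfrac14\,\mathbb E\,\big|g_1^2-g_0^2-2g_0g_1-2g_0g_2\big|\approx0.562 . \tag{4}
$$

**Theorem 2.** *Assume (A1)–(A4). Let $A_N\subset B_N$ be a possibly random union of $O(\varepsilon^{-1/2})$ intervals that is blind to $i$. Then, in probability,*

$$
\sqrt\varepsilon\,\Big(\mathcal N_i(A_N)-\kappa\tau\int_{A_N}\frac{d\omega}{\Delta(\omega)}\Big)\longrightarrow0 . \tag{5}
$$

*In particular,*

$$
\sqrt\varepsilon\;\mathcal N_i(B_N)\longrightarrow\kappa\tau\int_J\frac{dy}{1+\alpha y^2}.
$$

Suppose an observer knows every eigenvalue trajectory and marks as many candidate intervals as there are peaks. By (5), these intervals contain only the number of peaks expected by chance, up to a vanishing fraction of the total. The same holds if the observer also knows the response of another neuron.

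### A network of non-resonant neurons

Take one inhibitory type with connection probability $p\in(0,1)$ and

$$
M_{ij}(\omega)=-\frac{g}{\sqrt{Np(1-p)}}\;\frac{\chi_{ij}}{1+\mathrm i\omega\tau_0}.
$$

Then (A1)–(A3) hold with $\omega_c=0$, $\tau=\tau_0$ and $\alpha=\tau_0^2$. Under (A4), the resting spectrum is asymptotic to the decreasing function $D/(\varepsilon+\tau_0^2\omega^2)$.

For $0<y_1<y_2$, the response nevertheless has asymptotically

$$
\kappa\,(\arctan y_2-\arctan y_1)/\sqrt\varepsilon
$$

peaks between the frequencies $y_1\sqrt\varepsilon/\tau_0$ and $y_2\sqrt\varepsilon/\tau_0$. Their spacing is smaller than their frequency by a factor of order $\sqrt\varepsilon$. Low-pass units without delays therefore produce arbitrarily many sharp resonances.

## Discussion

### Power ratios and resting spectra

Bos et al. [5] found that the intrinsic resonance cancels in the power ratio of one population. Equation (3) is a counterpart for large networks, since its right side depends neither on the position in the band nor on the margin. The intrinsic resonance survives in the *spacing* of the peaks. By Theorems 1(c) and 2, the peak density $\kappa\tau/\Delta$ of the excess spectrum is proportional to the limiting resting spectrum. If $\tau$ is known, counting peaks therefore estimates the margin without calibrating the stimulus or the electrode.

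### Peaks and network architecture

Our results do not say that activity carries no anatomical information. Complete cross-spectra can determine the connectivity under suitable assumptions [18]. They say that, in the regime (A1)–(A4), the position of a typical single-neuron resonance cannot be explained by the eigenvalues or carried over to another neuron.

### Range of validity

For one type with Gaussian weights, the spectral radius exceeds its limit by about $\sqrt{\log N/(4N)}$ [19]. The lower bound in (A4) is therefore the natural one, but margins comparable to it are not covered.

The theorems concern the linear propagator in the band $B_N$. It describes stationary responses when the network is stable, and stability at other frequencies, in particular that of the population modes, is a separate condition. We do not treat spiking dynamics, correlated reciprocal connections or vanishing connection probabilities.

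## Methods

Constants $c,K>0$ may change from line to line. *Overwhelming probability* means probability $1-O(N^{-B})$ for every $B$. Estimates are uniform in the frequencies and unit vectors that occur. Write

$$
X=N^{-1/2}(x_{ij}),\qquad R=(I-gX)^{-1}.
$$

Choose an admissible interval $J'$ containing $J$ in its interior, and set

$$
\Omega_N=\{\omega+s\Delta(\omega)/\tau:\ \omega\in\omega_c+\sqrt\varepsilon J',\ s\in\mathbb C,\ |s|\le1/3\}.
$$

For large $N$, the frequencies in (2) lie in $\Omega_N$ when $s$ ranges over a compact subset of $|\operatorname{Im}s|<1/3$.

### The covariance operators

**Lemma 1.** *For $\omega,\omega'\in\Omega_N$, the spectral radius of $g^2S(\omega,\omega)$ is at most $1-\varepsilon/4$, and*

$$
\|(I-g^2S)^{-1}\|=O(1/\varepsilon),\qquad\|(I-g^2\tilde S)^{-1}\|=O(\varepsilon^{-1/2}).
$$

*The first norm is $o(1/\varepsilon)$ if $|\omega-\omega'|\gg\varepsilon$. If $\omega,\omega'$ have bounded coordinates $s,s'$ about one center $\omega_N$, then*

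$$
\Delta(\omega_N)(I-g^2S)^{-1}=\frac{r\ell^{\mathsf T}}{1+\mathrm i(s-\bar s')}+o(1).
$$

*Proof.* All other eigenvalues of $S(\omega_c,\omega_c)$ have modulus less than one, and $\lambda(\omega',\omega)=\overline{\lambda(\omega,\omega')}$. For $\omega,\omega'=\omega_c+O(\sqrt\varepsilon)$, this gives

$$
(I-g^2S)^{-1}=\frac{r\ell^{\mathsf T}+o(1)}{1-g^2\lambda}+O(1),\qquad 1-g^2\lambda=\mathrm i\tau(\omega-\bar\omega')+O(\varepsilon). \tag{6}
$$

Expanding at $\omega_N$ instead gives $1-g^2\lambda=\Delta(\omega_N)\,(1+\mathrm i(s-\bar s')+o(1))$. This proves the last assertion. With $s=s'$, it also proves the bound on the spectral radius.

By Cauchy–Schwarz, each entry of $S(\omega,\omega')^k$ is bounded by the geometric mean of the corresponding entries of $S(\omega,\omega)^k$ and $S(\omega',\omega')^k$. Hence $g^2|\lambda|\le1-\varepsilon/4$, and (6) gives the remaining assertions about $S$.

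If $\omega_c>0$, the bound for $\tilde S$ follows from (A2). If $\omega_c=0$, apply (6) to $\tilde S(\omega,\omega')=S(\omega,-\bar\omega')$ and use $|\omega+\omega'|\ge c\sqrt\varepsilon$. ∎

### Gaussian synapses

The *Gaussian ensemble* replaces each $x_{ij}$ by a centered Gaussian analytic function whose Taylor coefficients at $\omega_c$ have the same real second moments. Let $\|y\|$ denote the supremum of a function $y$ on the disc with half the radius of $\mathcal D$. By Cauchy's estimates, $\|x_{ij}\|$ has all moments in both ensembles.

The next proof uses the change of variables behind the Kac–Rice formula [20]. It leads to a self-consistent product density, as in dynamic mean-field theory [21]. The Jacobian is controlled by a second-moment computation of the kind used in [22].

**Lemma 2.** *Consider the Gaussian ensemble and fix $q$. Let $\omega_1,\dots,\omega_q\in\Omega_N$ and let $u,v$ be real unit vectors. Put $w^l=(R(\omega_l)-I)v$ and $\beta_a=f_a^{-1}\sum_{k\in a}v_k^2$. With overwhelming probability,*

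$$
|u\cdot w^l|\le\frac{K\log N}{\sqrt{N\varepsilon}},\qquad \sum_{i\in a}w_i^lw_i^m=o(1/\varepsilon),
$$

$$
\frac1{f_a}\sum_{i\in a}w_i^l\overline{w_i^m}=\big[(I-g^2S(\omega_l,\omega_m))^{-1}\beta\big]_a+o(1/\varepsilon).
$$

*Proof.* We first replace $gX(\omega_l)$ by $A^l=gX(\omega_l)+N^{-10}\Gamma^l$, where the $\Gamma^l$ are independent matrices of standard complex Gaussians. Then $w=(w^l)_l$ is the unique solution of $w^l=A^l(w^l+v)$.

*Step 1: crude bounds.* The monomials of $\det(I-A^l)$ correspond to collections of disjoint cycles. They are orthogonal in $L^2$ because the entries are independent and centered. With $Q_{ik}=\mathbb E|A^l_{ik}|^2$, Lemma 1 gives $\operatorname{tr}Q^k\le n(1-\varepsilon/5)^k$. Therefore

$$
\mathbb E|\det(I-A^l)|^2\le\exp\Big(\sum_{k\ge1}\frac{\operatorname{tr}Q^k}{k}\Big)\le(5/\varepsilon)^n .
$$

The norm of a column of $(I-A^l)^{-1}$ is the reciprocal of the distance from one row of $I-A^l$ to the span of the others. Owing to $\Gamma^l$, this distance is below $t$ with probability at most $N^{20}t^2$. Also $\|I-A^l\|\le N^2$ with overwhelming probability. For every $B$ there is thus a $K$ such that, with probability $1-O(N^{-B})$,

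$$
\mathcal J:=\prod_l|\det(I-A^l)|^2\le N^K,\qquad N^{-2}\le\|w^l+v\|\le N^K\ \text{ for all }l. \tag{7}
$$

*Step 2: the density of the solution.* Regard $\mathbf w_i=(w_i^l)_l$ as a vector in $\mathbb R^{2q}$. For a deterministic $w$, the vectors $\big((A^l(w^l+v))_i\big)_l$ are independent centered Gaussians. Their covariances $\Sigma_a(w)$ depend on $i$ only through its type. Let $\varphi_\Sigma$ denote the Gaussian density. For $\psi\ge0$ supported where all $w^l+v\ne0$,

$$
\mathbb E\Big[\frac{\psi(w)}{\mathcal J}\Big]\le\int\psi(w)\prod_i\varphi_{\Sigma_{[i]}(w)}(\mathbf w_i)\,dw . \tag{8}
$$

To see this, let $\psi$ be continuous with compact support and let $\eta_t$ be an approximate identity. The integral $\int\psi(w)\,\eta_t\big((w^l-A^l(w^l+v))_l\big)\,dw$ converges to $\psi/\mathcal J$ evaluated at the solution. Its expectation converges to the right side of (8). Fatou's lemma gives (8), which extends to Borel $\psi$ by regularity.

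*Step 3: the solution looks like an independent sample.* Choose $\delta$ with $\sqrt{\log N/N}\ll\delta\ll\varepsilon$, and put $\sigma=N\max_a\|\Sigma_a(w)\|$. Call $w$ *typical* if

$$
\Big\|\frac1{N_a}\sum_{i\in a}\mathbf w_i\mathbf w_i^{\mathsf T}-\Sigma_a(w)\Big\|\le\frac{\delta\sigma}N,\qquad |u'\cdot w^l|\le\sqrt{\sigma/N}\,\log N
$$

for all $a$ and $l$. Here $u'$ ranges over $u$ and the restrictions of $v$ to the types.

Under the norm bounds in (7), the eigenvalues of the $\Sigma_a(w)$ lie between two fixed powers of $N$. There is hence a deterministic list of $N^{O(1)}$ tuples $(\Sigma_a^*)_a$, one of which satisfies $(1-1/N)\Sigma_a^*\le\Sigma_a(w)\le\Sigma_a^*$ for all $a$. For that tuple, the product in (8) is at most $K\prod_i\varphi_{\Sigma^*_{[i]}}(\mathbf w_i)$.

The latter product is the density of an independent Gaussian sample. By Bernstein's inequality, it gives mass at most $K(e^{-cN\delta^2}+e^{-c\log^2N})$ to the atypical $w$ assigned to this tuple. This is smaller than every power of $N$. Summing over the list and using (7) and (8), we find that the solution is typical with overwhelming probability.

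*Step 4: self-consistency.* Let $Z_a^{lm}/N$ be the Hermitian covariance of components $l$ and $m$ under $\Sigma_a(w)$. By definition,

$$
Z_a^{lm}=g^2\sum_b\frac{S_{ab}(\omega_l,\omega_m)}{f_b}\sum_{k\in b}(w_k^l+v_k)\overline{(w_k^m+v_k)}+1_{l=m}N^{-19}\|w^l+v\|^2 .
$$

For typical $w$, using $\sqrt{\sigma/N}\log N\le\delta\sigma+o(1)$, we obtain

$$
Z^{lm}=g^2S(\omega_l,\omega_m)(Z^{lm}+\beta)+O(\delta\sigma)+o(1). \tag{9}
$$

Taking $l=m$ and applying Lemma 1 gives $\sigma\le K(1+\delta\sigma)/\varepsilon$. Since $\delta\ll\varepsilon$, it follows that $\sigma\le K/\varepsilon$, so the whole error in (9) is $o(1)$. The same equation holds without complex conjugates, with $\tilde S$ in place of $S$. Solving both equations proves the assertions for the matrices $A^l$.

Finally, apply this result to every coordinate vector $v$. It gives $\|(I-A^l)^{-1}\|\le N$. With overwhelming probability, removing $N^{-10}\Gamma^l$ therefore changes the inverse by $O(N^{-7})$. ∎

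Now take $v=e_j$. Let $W_a$ be the real matrix with rows $\mathbf w_i$, $i\in a\setminus\{j\}$. The Gaussian ensemble is invariant under orthogonal transformations within types that fix $e_j$. Hence, jointly in law, $W_a=O_a(W_a^{\mathsf T}W_a)^{1/2}$. The $O_a$ are uniformly distributed matrices with orthonormal columns, independent of one another and of the Gram matrices.

Finitely many rows of $\sqrt{N_a}\,O_a$ converge to independent standard Gaussians, and one row has density at most $Ke^{-c|y|^2}$. Lemmas 1 and 2 determine the Gram matrices. With $R$ in place of $P$, the Gaussian ensemble therefore has the following properties.

- **(G1)** Theorem 1(a) holds for finite-dimensional distributions.
- **(G2)** With overwhelming probability, the conditional fourth moment of $\sqrt{N\varepsilon}\,R_{ij}(\omega)$ given the Gram matrices is bounded, for $i\ne j$.
- **(G3)** For fixed distinct real points $s_l$, with overwhelming probability the vector $(F_i(s_l))_l$ has conditional density at most $Ke^{-c|y|^2}$.

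For (G3), note that the limiting covariance $\int_0^\infty e^{-t-\mathrm i(s_l-s_m)t}dt$ is positive definite.

### From Gaussian to general synapses

We use Lindeberg replacement along an interpolation of laws, following the self-consistent comparison of Knowles and Yin [23]. Here it can be applied directly to the non-Hermitian matrix $R$. Put

$$
L=N^{1/48},\qquad\Lambda=L/\sqrt{N\varepsilon},\qquad\theta=\varepsilon^{1/20}.
$$

Let $U$ be the $N\times n$ matrix whose columns are the normalized indicators of the types. Let $\mathcal V$ consist of these columns and the coordinate vectors. Fix at most $N^{13}$ frequencies in $\Omega_N$. For such a frequency $\omega$ and $u,v\in\mathcal V$, write

$$
Y_\mu=\sqrt{N\varepsilon}\;u^{\mathsf T}(R(\omega)-I)v,\qquad\mu=(\omega,u,v).
$$

A positive function $\Phi$ of boundedly many $Y_\mu$ is *tame* if

$$
\|D^k\Phi(y)\|\le K\theta^{-k}\Phi(y)\quad(k\le3),\qquad\Phi(y')\le K(1+|y-y'|/\theta)^K\,\Phi(y).
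$$

Fix a smooth concave function $h$ with $h(t)=t$ on $[0,1]$ and $h(t)=2$ for $t\ge3$.

**Lemma 3.** *Let $\phi=\sum_\nu\phi_\nu$ be a finite sum of tame functions with common constants. Set $\phi=\infty$ if some $R(\omega)$ is undefined. Suppose that $\phi<3$ implies $|Y_\mu|\le L$ for all $\mu$. Then, for every $B$,*

$$
\mathbb E\,h(\phi)=(1+o(1))\,\mathbb E_{\rm Gauss}\,h(\phi)+O(N^{-B}).
$$

*Proof.* Let each synapse independently have its original law with probability $t$ and its Gaussian law otherwise. Write $\mathbb E_t$ for the expectation. Then

$$
\frac d{dt}\mathbb E_th(\phi)=\sum_{i,k}\mathbb E_t\big[\Psi_{ik}(x)-\Psi_{ik}(x^{\rm G})\big]. \tag{10}
$$

Here $\Psi_{ik}(y)$ is $h(\phi)$ with synapse $(i,k)$ set to the function $y$, and $x,x^{\rm G}$ are fresh samples of the two laws.

Freeze the other synapses and consider the ball $\|y\|\le L$. If $\phi\ge3$ throughout the ball, then $\Psi_{ik}$ is constant there. Otherwise the ball contains a $y_0$ at which all $|Y_\mu|\le L$. With $R$ evaluated at $y_0$ and $\zeta=g(y-y_0)(\omega)/\sqrt N$, the rank-one inversion formula gives

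$$
Y_\mu(y)=Y_\mu(y_0)+\sqrt{N\varepsilon}\;\frac{\zeta\,(u^{\mathsf T}Re_i)(e_k^{\mathsf T}Rv)}{1-\zeta R_{ki}}.
$$

Throughout the ball, the derivatives of order $m=1,2,3$ are thus bounded by $K\delta_{\mu,ik}^m$, where

$$
\delta_{\mu,ik}=\sqrt\varepsilon\,(|u_i|+\Lambda)(|v_k|+\Lambda)+N^{-1/2}(1_{i=k}+\Lambda).
$$

Since $\varepsilon\ge N^{-1/2}$,

$$
\sum_{i,k}\delta_{\mu,ik}^3\le K\big(\varepsilon^{3/2}+N^{-1/2}+L^6N^{-1}\varepsilon^{-3/2}\big)\le K\varepsilon^{1/4}.
$$

Let $\delta_{\nu,ik}$ be the sum of $\delta_{\mu,ik}/\theta$ over the arguments of $\phi_\nu$. Then $\sum_{i,k}\delta_{\nu,ik}^3\le K\varepsilon^{1/10}$. In particular, $\delta_{\nu,ik}\le1$ for large $N$.

Put $\pi_\nu=\phi_\nu/(1+\phi)$, with $\pi_\nu=0$ if $\phi=\infty$. The derivatives of $h$ vanish for $\phi\ge3$. By the chain rule and Hölder's inequality, the first two derivatives of $\Psi_{ik}$ are bounded on the ball, and

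$$
\|D^3\Psi_{ik}(y)\|\le K\sum_\nu\delta_{\nu,ik}^3\,\pi_\nu(y).
$$

Choose $K_0$ so that $\|y\|\le K_0$ has probability at least $1/2$ under all the synaptic laws. When the ball contains a point $y_0$ as above, tameness gives

$$
\pi_\nu(y)\le K(1+\|y\|)^K\inf_{\|y'\|\le K_0}\pi_\nu(y').
$$

The actual synapse is independent of the frozen ones, so this infimum has expectation at most $2\,\mathbb E_t\pi_\nu$.

Expand $\Psi_{ik}$ to second order at zero. These terms cancel in (10), because the first two moments agree. Values outside the ball contribute less than every power of $N$. Since $\sum_\nu\pi_\nu\le h(\phi)$,

$$
\Big|\frac d{dt}\mathbb E_th(\phi)\Big|\le K\sum_\nu\sum_{i,k}\delta_{\nu,ik}^3\,\mathbb E_t\pi_\nu+O(N^{-B})\le K\varepsilon^{1/10}\,\mathbb E_th(\phi)+O(N^{-B}).
$$

Grönwall's inequality completes the proof. ∎

### Estimates for the full network

To bound the number of peaks, we must exclude response curves that are almost constant. With $s_l=l/1050$, define

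$$
V=\sum_{l=1}^{21}\Big(\sqrt{1+|F_i(s_l)|^2}-\sqrt{1+|F_i(0)|^2}\Big)^2 .
$$

**Lemma 4.** *Theorem 1(d) holds, and Theorem 1(a) holds for finite-dimensional distributions. There is an event $\mathcal E$, invariant under type-preserving relabelings and of probability tending to one, on which $P$ is analytic on $\Omega_N$ with bounded diagonal entries. For $\omega\in\Omega_N$, $i\ne k$ and every center,*

$$
\mathbb E\big[\,|\sqrt{N\varepsilon}\,P_{ik}(\omega)|^4;\ \mathcal E\,\big]\le K,\qquad\mathbb E\big[(\theta^2+V)^{-10};\ \mathcal E\,\big]\le K. \tag{11}
$$

*Proof.* We first treat $R$. Take an $N^{-6}$-net of $\Omega_N$ and set

$$
\phi_*=\sum_\mu\big((1+|Y_\mu|^2)/L\big)^p .
$$

For a sufficiently large fixed $p$, Lemma 2 gives $\mathbb E_{\rm Gauss}h(\phi_*)=O(N^{-2})$. By Lemma 3, the same bound holds for the original synapses.

Let $\mathcal E$ be the event that $\phi_*<1$ and all $\|x_{ik}\|\le N$. On $\mathcal E$, we have $\|R\|\le2N$ on the net and $\|dX/d\omega\|\le N^2$ near $\Omega_N$. The resolvent identity then shows that $R$ is analytic on $\Omega_N$ and that

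$$
|u^{\mathsf T}(R-I)v|\le2\Lambda\qquad(u,v\in\mathcal V). \tag{12}
$$

Add finitely many frequencies to the net as needed. Apply Lemma 3 to $\phi_*+\phi_0$, for three tame choices of $\phi_0$.

1. Take $\phi_0=(2+\psi)/4$, where $\psi$ is a smooth function of finitely many response values, with $|\psi|\le1$ and bounded derivatives. Since $\phi_*\to0$ in probability in both ensembles, this transfers (G1).

2. Take $\phi_0=N^{-1}(1+N\varepsilon|R_{ik}|^2)^2$. It is at most one on $\mathcal E$, and $\mathbb E_{\rm Gauss}h(\phi_0)\le K/N$ by (G2).

3. Take $\phi_0=\theta^{20}(\theta^2+V)^{-10}\le1$. By (G3), the 21 differences defining $V$ have a bounded joint conditional density in the Gaussian ensemble. Since $|t|^{-20}$ is locally integrable in $\mathbb R^{21}$, we get $\mathbb E_{\rm Gauss}h(\phi_0)\le K\theta^{20}$.

In the last two cases, $\phi_01_{\mathcal E}\le h(\phi_*+\phi_0)\le h(\phi_*)+h(\phi_0)$. This proves (11) for $R$.

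It remains to restore the mean connectivity. It equals $UmU^{\mathsf T}$, where $m=f^{1/2}\bar Mf^{-1/2}$ and $f=\operatorname{diag}(f_a)$. By (A3), $\tilde m=(I-m)^{-1}-I$ is bounded. The Woodbury identity gives

$$
P=R+RU\big(I-\tilde m\,(U^{\mathsf T}RU-I)\big)^{-1}\tilde m\,U^{\mathsf T}R .
$$

By (12), the middle inverse exists on $\mathcal E$, and

$$
\sqrt{N\varepsilon}\,|P_{ik}-R_{ik}|\le K\sqrt{N\varepsilon}\,\Lambda^2\le KN^{-1/5},\qquad U^{\mathsf T}PU=(I-m)^{-1}+O(\Lambda).
$$

The second relation proves Theorem 1(d). The first holds also for $i=k$, and it transfers the remaining assertions to $P$ because $N^{-1/5}=o(\theta)$. ∎

### Proof of Theorem 1

Set $F_i=0$ outside $\mathcal E$. The first bound in (11) and the mean-value inequality bound the fourth moment of $\sup|F_i|$ on compact sets. Montel's theorem gives tightness, and Lemma 4 then proves (a).

For (b), choose $p$ neurons of the same type as $i$ outside the reference set. Let $\psi_1,\dots,\psi_p$ be the centered values of $\psi$ on their responses. Relabeling these neurons preserves the law of the network and the event $G_N$. Hence

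$$
|\operatorname{Cov}(1_{G_N},\psi)|=\Big|\mathbb E\Big[1_{G_N}\frac1p\sum_{k=1}^p\psi_k\Big]\Big|\le\Big\|\frac1p\sum_{k=1}^p\psi_k\Big\|_{L^2}.
$$

By (a), the upper limit of the right side is at most $K/\sqrt p$. Let $p\to\infty$.

For (c), note that the transposed network also satisfies (A1)–(A4). Its Perron vectors are $(\ell_a/f_a)_a$ and $(f_ar_a)_a$. For $k\ne i$ of type $b'$, the variables $N\Delta|P_{ik}|^2/\gamma_{ab'}$ are exchangeable. By (a) for the transpose, any two of them converge to independent exponential variables of mean one.

After truncation at a fixed level, their average therefore has vanishing variance. The first bound in (11) allows the truncation to be removed, so the average tends to one in probability. The term $k=i$ is bounded on $\mathcal E$. Thus

$$
\Delta\,C_i\longrightarrow\sum_{b'}D_{b'}f_{b'}\gamma_{ab'}=r_a\,\ell\cdot D .
$$

Together with (a), this gives (3). Part (d) was proved in Lemma 4. ∎

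### The peak density of the limiting process

Write $\Xi(s)=\int_0^\infty e^{-t/2-\mathrm ist}\,dW_t$ with complex Brownian motion $W$. The polynomials $1$, $t-1$ and $(t^2-4t+2)/2$ are orthonormal for the weight $e^{-t}$. The value and first two derivatives of $e^{\mathrm is}\Xi(s)$ at zero are therefore

$$
\xi_0,\qquad-\mathrm i\xi_1,\qquad-(\xi_0+2\xi_1+2\xi_2),
$$

with independent standard complex Gaussians $\xi_k$.

Rotate the phase so that $\xi_0=\varrho>0$, and write $\xi_1=y_1+\mathrm iy$ and $\operatorname{Re}\xi_2=y_2$. The stationary process $\Pi=|\Xi|^2$ satisfies

$$
\Pi'(0)=2\varrho y,\qquad\Pi''(0)=2(y_1^2+y^2-\varrho^2-2\varrho y_1-2\varrho y_2).
$$

In particular, $\Pi'(0)$ has a bounded density. By Bulinskaya's lemma [20], the critical points of $\Pi$ are almost surely nondegenerate.

Their mean density is given by Rice's formula,

$$
\lim_{u\downarrow0}\frac{\mathbb E\big[|\Pi''|\,;\,|\Pi'|\le u\big]}{2u}
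=\frac2{\sqrt\pi}\int_0^\infty e^{-\varrho^2}\,\mathbb E\big|y_1^2-\varrho^2-2\varrho y_1-2\varrho y_2\big|\,d\varrho=2\kappa .
$$

Passing to the limit in the area formula is justified because Jensen's formula and the bounded density of $\Pi'(0)$ bound the second moments of the crossing numbers uniformly over small levels. Maxima and minima alternate, so the maxima have density $\kappa$.

The quadratic form in (4) has eigenvalues $2\cos\frac{2\pi}9$, $2\cos\frac{4\pi}9$ and $-2\cos\frac\pi9$. Integration in spherical coordinates gives the numerical value stated there.

### Proof of Theorem 2

Fix $0<\eta\le1/100$. Cover $B_N$ by $T\asymp\varepsilon^{-1/2}$ consecutive cells, each of length $\eta$ in the measure $\tau\,d\omega/\Delta$. Use the left endpoint of each cell as its center in (2). The cell then corresponds to $0\le s<\eta+o(1)$. Let $n_k$ be the number of maxima in cell $k$.

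*Uniform integrability.* By (11), each cell satisfies $\mathbb P(V<\theta^2,\mathcal E)\le K\theta^{20}=K\varepsilon$. The event $\mathcal E'$ that $\mathcal E$ holds and $V\ge\theta^2$ in every cell therefore has probability tending to one.

On $\mathcal E'$, consider the analytic function $\Pi_N(s)=F_i(s)\overline{F_i(\bar s)}$. By the definition of $V$ and the mean-value theorem, $|\Pi_N'(s_*)|\ge c\sqrt V$ at some $s_*\in[0,1/50]$. Jensen's formula on the disc of radius $1/8$ about $s_*$ gives

$$
n_k\le K\Big(1+\log_+\sup_{|s|\le1/4}|F_i(s)|+\log_+\frac1V\Big).
$$

Both bounds in (11) now yield $\mathbb E[n_k^4;\mathcal E']\le K$, uniformly in $k$.

*Law of large numbers.* The critical points of $\Pi$ are nondegenerate and almost surely avoid the endpoints of $[0,\eta]$. By Theorem 1(a), along any sequence of cells, $n_k$ converges in law to the number of maxima of $\Pi$ in this interval. That number has mean $\kappa\eta$.

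If $|k-k'|\to\infty$, the two limiting counts are independent. By Theorem 1(b), they are also jointly independent of blind events. For any blind indicators $I_k$, uniform integrability therefore gives

$$
\sup_{|k-k'|\ge\sqrt T}\Big|\mathbb E\big[I_kI_{k'}(n_k-\kappa\eta)(n_{k'}-\kappa\eta);\ \mathcal E'\big]\Big|\longrightarrow0 .
$$

The remaining pairs have bounded expectations and form a vanishing fraction of all pairs. Consequently,

$$
\sqrt\varepsilon\sum_kI_k(n_k-\kappa\eta)\longrightarrow0\quad\text{in probability}. \tag{13}
$$

Apply (13) first to the cells contained in $A_N$ and then to the cells meeting $A_N$. Both selections are blind to $i$, and their counts enclose $\mathcal N_i(A_N)$. They differ by at most two cells per interval of $A_N$, hence by $\tau\,d\omega/\Delta$-measure $O(\eta\,\varepsilon^{-1/2})$. Letting $N\to\infty$ and then $\eta\to0$ proves (5).

For $A_N=B_N$, the substitution $\omega=\omega_c+\sqrt\varepsilon\,y$ gives the final assertion. ∎

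## References

1. Cardin JA, et al. Driving fast-spiking cells induces gamma rhythm and controls sensory responses. Nature 459, 663 (2009).
2. Tiesinga P, Sejnowski TJ. Cortical enlightenment: are attentional gamma oscillations driven by ING or PING? Neuron 63, 727 (2009).
3. Nozari E, Planas R, Cortés J. Structural characterization of oscillations in brain networks with rate dynamics. arXiv:2103.00134.
4. Bos H, Diesmann M, Helias M. Identifying anatomical origins of coexisting oscillations in the cortical microcircuit. PLoS Comput Biol 12, e1005132 (2016).
5. Bos H, Schücker J, Helias M. How the connectivity structure of neuronal networks influences responses to oscillatory stimuli. arXiv:1704.08372.
6. Dahmen D, Grün S, Diesmann M, Helias M. Second type of criticality in the brain uncovers rich multiple-neuron dynamics. PNAS 116, 13051 (2019).
7. Chettih SN, Harvey CD. Single-neuron perturbations reveal feature-specific competition in V1. Nature 567, 334 (2019).
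8. Aljadeff J, Stern M, Sharpee T. Transition to chaos in random networks with cell-type-specific connectivity. Phys Rev Lett 114, 088101 (2015).
9. Ahmadian Y, Fumarola F, Miller KD. Properties of networks with partially structured and partially random connectivity. Phys Rev E 91, 012820 (2015).
10. Erdős L, Krüger T, Renfrew D. Power law decay for systems of randomly coupled differential equations. SIAM J Math Anal 50 (2018).
11. Tao T. Outliers in the spectrum of iid matrices with bounded rank perturbations. Probab Theory Relat Fields 155 (2013).
12. Bordenave C, Capitaine M. Outlier eigenvalues for deformed i.i.d. random matrices. Commun Pure Appl Math 69 (2016).
13. Alt J, Erdős L, Krüger T. Spectral radius of random matrices with independent entries. Probab Math Phys 2 (2021).
14. Cipolloni G, Erdős L, Schröder D. Edge universality for non-Hermitian random matrices. Probab Theory Relat Fields 179 (2021).
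15. Bousseyroux P, Bouchaud JP, Potters M. Distribution of the diagonal entries of the resolvent of a complex Ginibre matrix. Preprint (2024).
16. Schroeder MR. Die statistischen Parameter der Frequenzkurven von großen Räumen. Acustica 4, 594 (1954). See also Schroeder MR, Kuttruff KH, J Acoust Soc Am 34, 76 (1962).
17. Ericson T. Fluctuations of nuclear cross sections in the "continuum" region. Phys Rev Lett 5, 430 (1960). For peak counting, see Brink DM, Stephen RO, Phys Lett 5, 77 (1963).
18. Wakhloo AJ, Mizera S. Connectivity from activity in spiking neural networks. arXiv:2611.21592.
19. Rider B, Sinclair CD. Extremal laws for the real Ginibre ensemble. Ann Appl Probab 24 (2014).
20. Azaïs JM, Wschebor M. Level Sets and Extrema of Random Processes and Fields. Wiley (2009).
21. Ben Arous G, Guionnet A. Large deviations for Langevin spin glass dynamics. Probab Theory Relat Fields 102 (1995).
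22. Bordenave C, Chafaï D, García-Zelada D. Convergence of the spectral radius of a random matrix through its characteristic polynomial. Probab Theory Relat Fields 182 (2022).
23. Knowles A, Yin J. Anisotropic local laws for random matrices. Probab Theory Relat Fields 169 (2017).
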